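\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{multirow}
\usepackage{float}

\newcommand{\MC}{\operatorname{MC}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Bridge Location with Sublinear Preferences: Exact Ratios of Deterministic Strategyproof Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bridge Location with Sublinear Preferences}
\institute{}
\maketitle

\begin{abstract}
A bridge with zero traversal cost is to connect two lines, each containing one facility. Geng, Liu, Qin and Fang showed that if agents pay the maximum, or the sum, of their distances to the facilities they need, then strategyproof mechanisms can minimize the social cost and approximate the maximum cost within $5/3$. We determine how far these results extend. Each agent has a private location and combines her two distances by a private function, which is monotone, sublinear and normalized. For every family of such functions that includes the two single-facility preferences, we find the exact ratio of the best deterministic strategyproof mechanism under both objectives.

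The maximum and the sum turn out to be the only symmetric functions in this class for which the social cost can be minimized truthfully, even with randomization. Moreover, for the $p$-norm the best deterministic social cost ratio tends to $1.3013\ldots$ as $p\to\infty$, although it is $1$ at $p=\infty$. For fractional preferences, which Geng et al.\ left open, let $\lambda$ be the infimum of the allowed positive weights on the opposite facility. The best deterministic ratios are $3/(1+2\lambda)$ for the social cost and $1+2/(1+2\lambda)$ for the maximum cost, and the best randomized ratio for the social cost is $2/(1+\lambda)$.
\keywords{Bridge location \and mechanism design \and fractional preferences \and strategyproofness \and lower bounds}
\end{abstract}

\section{Introduction}

A planner who chooses the site of a public project has to rely on what its users say about their needs. A mechanism is strategyproof if no user gains from a false report. Approximate mechanism design without money~\cite{pt} asks how much efficiency this requirement costs. In the bridge location problem~\cite{qin24,qin26}, the users live on the two banks of a river, each bank has a facility, and the project is a crossing.

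Geng et al.~\cite{geng} recently added optional preferences to this problem: an agent may need her local facility, the opposite one, or both. If an agent who needs both pays the maximum or the sum of her two distances, the additional private information is harmless. The social cost can be minimized exactly, and the best deterministic ratio for the maximum cost is $5/3$, just as when everyone must cross. Among their directions for future work are randomized mechanisms and richer preferences, in particular fractional ones.

In this paper, we treat all monotone sublinear ways of combining the two distances at once, subject to a normalization. An agent who crosses the river on a fraction $w$ of her trips pays a weighted average. A cautious agent who knows only a range for $w$ pays the largest of several weighted averages. The $p$-norms interpolate between the sum and the maximum. We give matching upper and lower bounds for deterministic mechanisms on every family of such preferences that includes the two single-facility ones.

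The source of the lower bounds is simple. Under the maximum and the sum, moving the bridge changes an agent's cost either at the full rate or not at all, so it suffices to count the agents who pull in each direction. Once intermediate rates are possible, an agent who cares little can claim to care a great deal. The loss from this can remain large as her interest vanishes.

\subsection{Related Work}

Strategyproof rules on a line are closely tied to generalized medians, for both single-peaked~\cite{moulin80} and single-plateaued preferences~\cite{moulin84,berga}. Jennings et al.~\cite{jennings} give further descriptions of these rules and optimize welfare over them. Our mechanisms are generalized medians or lotteries over them, so their strategyproofness is classical. The contribution is to find the right ones and to show that no other mechanism does better. For this we use the partial group strategyproofness of Lu et al.~\cite{lu}, and the standard technique, also found there, of examining gaps in the set of outcomes an agent can obtain.

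\par\smallskip\noindent\textbf{Facility Location Games with Optional and Fractional Preferences.}
Optional preferences go back to Serafino and Ventre~\cite{sv} and Chen et al.~\cite{chen}, and fractional preferences to Fong et al.~\cite{fong}. Gruszecki and Anshelevich~\cite{ga} consider populations that mix max and sum agents. In these works the planner places the facilities themselves.

\par\smallskip\noindent\textbf{Facility Location Games with Prelocated Facilities.}
Z.~Qin et al.~\cite{qin24} introduced the bridge model in which all agents cross. They obtained the ratio $1$ for the social cost, and the ratios $5/3$ (deterministic) and $3/2$ (randomized) for the maximum cost. G.~Qin et al.~\cite{qin26} let every agent use the nearer facility. They obtain a randomized $2$-approximation for the social cost from a lottery that depends on the sizes of the two opposing groups, an idea that our Mechanism~2 shares. Their optimal mechanism for the maximum cost sometimes builds the bridge outside the interval between the facilities, so a lower bound cannot simply ignore such outputs. The closest work is that of Geng et al.~\cite{geng}, whose tight bounds for the max-variant and the sum-variant are special cases of our formulas. Their min-variant is not sublinear and is not treated here.

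\subsection{Our Contributions}

We call the family of allowed preferences a \emph{domain}. Both locations and preferences are private. Table~\ref{tab:results} lists the bounds.

For the social cost, we show that a deterministic strategyproof $\rho$-approximation exists on a domain if and only if an explicit inequality~\eqref{eq:cond} holds. We then identify all domains that admit an optimal mechanism, and evaluate the inequality for large $p$-norms and for fractional preferences. For the maximum cost, the best deterministic ratio depends on a single parameter $\mu$ of the domain. As an illustration, replacing the sum in~\cite{geng} by the average raises the two best deterministic ratios from $1$ and $5/3$ to exactly $3/2$ and $2$. Allowing all fractional preferences raises both to $3$.

\begin{table}[H]
\caption{Our bounds. The parameters $\lambda$ and $\mu$ are defined in Sections~\ref{sec:model} and~\ref{sec:mc}. For $\lambda<1$, the bound marked $\dagger$ is proved only for mechanisms that build between the two facilities. All other lower bounds allow arbitrary outputs.}\label{tab:results}
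\centering
\scriptsize
\setlength{\tabcolsep}{2.5pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Objective & Domain & Mechanisms & Upper bound & Lower bound & Theorems\\
\hline
\multirow{4}{*}{\shortstack{Social\\cost}}
& any & deterministic & \multicolumn{2}{c|}{least $\rho$ satisfying~\eqref{eq:cond}} & \ref{thm:scub}, \ref{thm:sclb}\\
\cline{2-6}
& $p$-norm, $p\to\infty$ & deterministic & $1.3013\ldots$ & $1.3013\ldots$ & \ref{thm:p}\\
& fractional & deterministic & $3/(1+2\lambda)$ & $3/(1+2\lambda)$ & \ref{thm:frac}\\
& fractional & randomized & $2/(1+\lambda)$ & $2/(1+\lambda)$ & \ref{thm:scrand}\\
\hline
\multirow{3}{*}{\shortstack{Maximum\\cost}}
& any & deterministic & $1+2/\mu$ & $1+2/\mu$ & \ref{thm:mclb}, \ref{thm:mcub}\\
\cline{2-6}
& fractional & deterministic & $1+2/(1+2\lambda)$ & $1+2/(1+2\lambda)$ & \ref{thm:mclb}, \ref{thm:mcub}\\
& fractional & randomized & $1+1/(1+\lambda)$ & $1+1/(1+\lambda)\,^\dagger$ & \ref{thm:mcrand}\\
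\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:model}

We use the geometry and normalization of~\cite{geng}. The regions are parallel lines $L_1$ and $L_2$, with one facility at coordinate $1$ on $L_1$ and one at coordinate $0$ on $L_2$. They hold sets $M$ and $N$ of $m$ and $n$ agents. A bridge at $s\in\R$ joins the two points with coordinate $s$ and is free to traverse.

\subsection*{Individual costs}

An agent at $x$ on $L_1$ has local distance $\ell=|x-1|$ and crossing distance $d(s)=|x-s|+|s|$. An agent at $y$ on $L_2$ has $\ell=|y|$ and $d(s)=|y-s|+|s-1|$.

A \emph{preference} is a function $g:\R_{\ge0}^2\to\R_{\ge0}$ that is nondecreasing in each argument, sublinear (convex and positively homogeneous), and normalized by
\[
g(0,1)\le1\le g(1,1).
\]
An agent with preference $g$ pays $g(\ell,d(s))$. Sublinear functions are subadditive, so the normalization says that $g$ is $1$-Lipschitz in $d$ and that $g(\ell,d)\ge\min\{\ell,d\}$.

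A \emph{domain} $\G$ is a set of preferences containing the \emph{local preference} $g=\ell$ and the \emph{crossing preference} $g=d$. It is public and common to both lines. The max-variant and sum-variant of~\cite{geng} are the domains $\{\ell,d,\max\{\ell,d\}\}$ and $\{\ell,d,\ell+d\}$. The \emph{$p$-norm domain} is $\G_p=\{\ell,d,(\ell^p+d^p)^{1/p}\}$. A domain is \emph{fractional} if each member is $(1-w)\ell+wd$ for some weight $w\in[0,1]$.

The \emph{threshold} of $g$ is
\[
\kappa(g)=\sup\{k\ge0:g(1,k)=g(1,0)\}\in[0,\infty].
\]
It is the value of $d/\ell$ beyond which the crossing distance matters. The \emph{sensitivity} $\lambda=\lambda(\G)\in[0,1]$ is the largest number such that $g(1,k)\ge g(1,0)+\lambda(k-\kappa(g))$ for all $g\in\G$ and $k>\kappa(g)$. The max-variant and sum-variant have $\lambda=1$. In a fractional domain, $\lambda$ is the infimum of the positive weights.

A \emph{type} consists of a location and a preference in $\G$. We use the same letter for a type and its cost as a function of $s$. Extending the breakpoints of~\cite{geng}, for a type $c$ on $L_1$ and a type $e$ on $L_2$ let
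\[
a(c)=\max\{s\in[0,1]:c(s)=c(0)\},\quad
b(e)=\min\{s\in[0,1]:e(s)=e(1)\}.
\]
We write $a_i$ and $b_j$ for the breakpoints of $i\in M$ and $j\in N$. Exchanging the lines and replacing each coordinate $s$ by $1-s$ preserves the model. We call this \emph{reflection}; it turns each statement about $L_1$ into one about $L_2$.

\begin{lemma}\label{lem:shape}
Let $c=(x,g)$ be a type on $L_1$, and let $a=a(c)$.
\begin{enumerate}
\item[(i)] On $\R$, the function $c$ is convex, $2$-Lipschitz and minimized at $0$. It is constant on $[0,a]$.
\item[(ii)] For $t\in[0,1)$, we have $a\le t$ if and only if $x\le t$ and $2t-x\ge\kappa(g)(1-x)$. In this case $c(s)=g(1-x,2s-x)$ on $[t,\infty)$, where $c$ is strictly increasing with slope at least $2\lambda$.
\item[(iii)] If $a<1$ and $u\in[a,1]$, then $c(u)\ge(1+\lambda)(u-a)$. If also $u\ge1/2$, then $c(u)\ge1-a+2\lambda(u-\max\{a,1/2\})$.
\end{enumerate}
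\end{lemma}
\textbf{All proofs are given in Appendix A.}

\subsection*{Social objectives}

For a given instance, the social cost $\SC(s)$ is the sum of the agents' costs and the maximum cost $\MC(s)$ is the largest of them. By Lemma~\ref{lem:shape}(i), both have a minimizer in $[0,1]$.

A deterministic mechanism maps the reported types to a position in $\R$. It is \emph{strategyproof} if, whatever the others report, no agent can lower her true cost by reporting another type on her own line. A randomized mechanism is \emph{strategyproof in expectation} if this holds for expected costs. It is \emph{universally strategyproof} if it is a fixed lottery over deterministic strategyproof mechanisms, which is a stronger property. A mechanism is a \emph{$\rho$-approximation} if its (expected) objective value is at most $\rho$ times the optimum, for all $m,n$ and all instances. Let $\rho_{\SC}(\G)$ and $\rho_{\MC}(\G)$ be the infima of the ratios of deterministic strategyproof mechanisms on $\G$.

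For $t\in(0,1)$, count the agents who pull to the left and to the right by
\[
\alpha(t)=|\{i\in M:a_i\le t\}|,\qquad \beta(t)=|\{j\in N:b_j>t\}|.
\]
A \emph{monotone rule} is given by a condition on $(\alpha,\beta,t)$ that stays true when $\alpha$ or $t$ increases or $\beta$ decreases. It \emph{accepts} $t\in(0,1)$ if $(\alpha(t),\beta(t),t)$ satisfies the condition. It outputs the infimum $s$ of the accepted points, with $s=1$ if there are none. Thus all $t>s$ are accepted and all $t<s$ are rejected.

\begin{lemma}\label{lem:sp}
Every monotone rule is strategyproof. Moreover, no coalition can misreport so that all of its members strictly gain.
\end{lemma}

For the lower bounds, fix a mechanism and $m,n\ge1$. Let $F(c,e)$ be the output when all of $M$ reports $c$ and all of $N$ reports $e$. Let $o$ and $\bar o$ be the crossing types at $0$ on $L_1$ and at $1$ on $L_2$, so that $o(s)=2|s|$ and $\bar o(s)=2|1-s|$. The first part of the next lemma is the observation of Lu et al.~\cite{lu}.

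\begin{lemma}\label{lem:group}
If the mechanism is strategyproof, then $c(F(c,e))\le c(F(c',e))$ and $e(F(c,e))\le e(F(c,e'))$ for all types $c,c',e,e'$. The same holds for expected costs under strategyproofness in expectation. If the mechanism is deterministic, strategyproof, and has a finite ratio for either objective, then $F(o,\bar o)\in[0,1]$.
\end{lemma}

\section{Social Cost}

We first determine $\rho_{\SC}(\G)$ for an arbitrary domain. We then ask when it equals $1$, and finally turn to fractional preferences.

\subsection{General Domains}

The mechanisms of~\cite{qin24,geng} stop where the two counts $\alpha$ and $\beta$ balance. We replace this balance by a quota that depends on the position. Fix a target $\rho\ge1$ and positions $0<t<u\le1$. Let
\[
D_\rho(t,u)=2(u-t)-(\rho-1)(1-u).
\]
This is the deficit $e(t)-\rho e(u)$ of the crossing type $e$ located at $u$ on $L_2$. A type $c$ on $L_1$ with $a(c)\le t$ has instead a positive surplus $\rho c(u)-c(t)$. The largest number of surpluses needed to cover one deficit is
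\begin{equation}\label{eq:R}
R_\rho(t)=\sup\left\{\frac{D_\rho(t,u)}{\rho c(u)-c(t)}:\ t<u\le1,\ c\text{ on }L_1,\ a(c)\le t\right\}\in(0,\infty].
\end{equation}

\begin{lemma}\label{lem:quota}
Let $t\in(0,1)$, and let $R_\rho(t)$ and $R_\rho(1-t)$ be finite. If $\alpha(t)\ge R_\rho(t)\beta(t)$, then $\SC(t)\le\rho\SC(u)$ for all $u\in(t,1]$. If $\beta(t)\ge R_\rho(1-t)\alpha(t)$, then $\SC(t)\le\rho\SC(u)$ for all $u\in[0,t)$.
\end{lemma}

The demands of the two regions can be met together when
\begin{equation}\label{eq:cond}
R_\rho(t)\,R_\rho(t')\le1\qquad\text{for all }t,t'\in(0,1)\text{ with }t+t'\ge1.
\end{equation}

\noindent\textbf{Mechanism 1.} Given $\rho$ satisfying~\eqref{eq:cond}, let $\theta(t)=\sup_{t\le v<1}R_\rho(v)$. Run the monotone rule with the condition $\alpha\ge\theta(t)\beta$.

\begin{theorem}\label{thm:scub}
On every domain, if $\rho$ satisfies~\eqref{eq:cond}, then Mechanism~1 is strategyproof and a $\rho$-approximation for the social cost. The value $\rho=3$ always satisfies~\eqref{eq:cond}.
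\end{theorem}

Mechanism~1 discards everything in a report except its breakpoint. The next theorem shows that the remaining information cannot improve the ratio.

\begin{theorem}\label{thm:sclb}
On every domain, if $\rho\ge1$ violates~\eqref{eq:cond}, then no deterministic strategyproof mechanism is a $\rho$-approximation for the social cost. Hence $\rho_{\SC}(\G)$ is attained and is the least $\rho\ge1$ satisfying~\eqref{eq:cond}.
\end{theorem}

\subsection{Max-Variant, Sum-Variant and $p$-Norms}

Among symmetric ways of charging an agent for two facilities, the two optimality theorems of~\cite{geng} exhaust the possibilities in our class.

\begin{theorem}\label{thm:rigid}
For every domain $\G$, the following are equivalent:
\begin{enumerate}
\item[(a)] some deterministic strategyproof mechanism minimizes the social cost;
\item[(b)] some mechanism that is strategyproof in expectation minimizes the social cost;
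\item[(c)] $\lambda(\G)=1$.
\end{enumerate}
For $\G=\{\ell,d,g\}$ with $g(\ell,d)=g(d,\ell)$, they hold if and only if $g$ is the maximum or the sum.
\end{theorem}

In particular, $\rho_{\SC}(\G_p)>1$ for $1<p<\infty$. The $p$-norm is within a factor $2^{1/p}$ of the maximum, so one might expect the loss to disappear as $p$ grows. It does not.

\begin{theorem}\label{thm:p}
Let $\eta=0.3013\ldots$ be the root of $4\eta^3-7\eta+2=0$ in $(0,1/2)$. Then $\lim_{p\to\infty}\rho_{\SC}(\G_p)=1+\eta$.
\end{theorem}

The reason is that an agent at $x\in[0,1/2)$ on $L_1$ is indifferent over $[x,1/2]$ under the maximum, but strictly prefers $x$ under every finite $p$.

\subsection{Fractional Preferences}

For fractional domains, inequality~\eqref{eq:cond} is tightest at $t=t'=1/2$.

\begin{theorem}\label{thm:frac}
Every fractional domain has $\rho_{\SC}(\G)=3/(1+2\lambda)$.
\end{theorem}

A random quota does better whenever $\lambda<1$. For such $\lambda$, define
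\[
\varphi(\alpha,\beta)=
\begin{cases}
\dfrac{(1-\lambda)\alpha}{2(\beta-\lambda\alpha)}, & \alpha<\beta,\\[2mm]
1/2, & \alpha=\beta,\\
1-\varphi(\beta,\alpha), & \alpha>\beta.
\end{cases}
\]

\noindent\textbf{Mechanism 2.} Draw $\xi$ uniformly from $(0,1)$. Run the monotone rule with the condition $\varphi(\alpha,\beta)\ge\xi$.

\begin{theorem}\label{thm:scrand}
On every domain with $\lambda<1$, Mechanism~2 is universally strategyproof and a $2/(1+\lambda)$-approximation for the social cost. On a fractional domain, no mechanism that is strategyproof in expectation has a ratio below $2/(1+\lambda)$, even if locations are public.
\end{theorem}

\section{Maximum Cost}\label{sec:mc}

For deterministic mechanisms, this objective depends on the domain only through
\[
\mu=\mu(\G)=\inf\bigl\{g\bigl(1,\,2+\max\{1,\kappa(g)\}\bigr):\ g\in\G,\ \kappa(g)<\infty\bigr\}\in[1,3].
\]

\subsection{Deterministic Mechanisms}

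We begin with the lower bound. The difficulty is that an agent with a weak interest in crossing suffers little from a bridge beyond $1$. A mechanism might use such positions to serve distant agents on $L_2$ without attracting nearby ones. We show that this causes an equally large loss on another instance.

\begin{theorem}\label{thm:mclb}
On every domain, no deterministic strategyproof mechanism has a ratio below $1+2/\mu$ for the maximum cost, even with one agent in each region.
\end{theorem}

Let $a=\min_{i\in M}a_i$ and $b=\max_{j\in N}b_j$, with $a=1$ if $M$ is empty and $b=0$ if $N$ is empty. The matching mechanism is essentially Mechanism~4 of~\cite{geng}, applied to breakpoints in place of locations.

\par\smallskip
\noindent\textbf{Mechanism 3.} Output $\min\{b,\max\{a,1/2\}\}$.

\begin{theorem}\label{thm:mcub}
On every domain, Mechanism~3 is strategyproof and a $(1+2/\mu)$-approximation for the maximum cost. Hence $\rho_{\MC}(\G)=1+2/\mu$.
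\end{theorem}

The ratio $5/3$ therefore persists exactly when $\mu=3$. This includes the max-variant, the sum-variant and every $\G_p$. A fractional domain has $\mu=1+2\lambda$.

\subsection{Randomized Mechanisms}

We next randomize the default position $1/2$, in the spirit of the three-point lottery of Procaccia and Tennenholtz~\cite{pt}.

\par\smallskip
\noindent\textbf{Mechanism 4.} Let $\zeta$ equal $0$, $1/2$ and $1$ with probabilities $\frac1{2(1+\lambda)}$, $\frac{\lambda}{1+\lambda}$ and $\frac1{2(1+\lambda)}$, respectively. Output $\min\{b,\max\{a,\zeta\}\}$.

\begin{theorem}\label{thm:mcrand}
On every domain, Mechanism~4 is universally strategyproof and a $(1+\frac1{1+\lambda})$-approximation for the maximum cost. On a fractional domain, no mechanism that is strategyproof in expectation and has all its outputs in $[0,1]$ has a smaller ratio. Without this restriction on outputs, the lower bound $3/2$ holds on every domain.
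\end{theorem}

In particular, the randomized ratio $3/2$ of the crossing-only model~\cite{qin24} carries over to the max-variant and the sum-variant, and is tight there.

\section{Conclusion and Future Work}

We determined the best deterministic strategyproof ratios for bridge location on every domain of monotone, sublinear, normalized preferences. The two positive results of Geng et al.\ behave differently under this extension. The ratio $5/3$ for the maximum cost holds for all $p$-norms, whereas optimality for the social cost fails for every symmetric preference other than the maximum and the sum.

Our randomized results are less complete. For the social cost, they are shown to be tight only on fractional domains and on domains with $\lambda=1$. For the maximum cost on fractional domains with $\lambda<1$, we do not know whether outputs outside $[0,1]$ help; the best ratio lies between $3/2$ and $1+1/(1+\lambda)$. Another question is whether a criterion like~\eqref{eq:cond} exists for non-convex preferences or for a positive traversal cost.

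\begin{thebibliography}{99}

\bibitem{berga}
Berga, D.: Strategy-proofness and single-plateaued preferences. Mathematical Social Sciences \textbf{35}(2), 105--120 (1998)

\bibitem{chen}
Chen, Z., Fong, C.K.K., Li, M., et al.: Facility location games with optional preference. Theoretical Computer Science \textbf{847}, 185--197 (2020)

\bibitem{fong}
Fong, C.K.K., Li, M., Lu, P., Todo, T., Yokoo, M.: Facility location games with fractional preferences. In: AAAI (2018)

\bibitem{geng}
Geng, X., Liu, W., Qin, G., Fang, Q.: Mechanism design for bridge location with optional preferences. arXiv:2609.39097 (2026)

\bibitem{ga}
Gruszecki, Y., Anshelevich, E.: Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074 (2026)

\bibitem{jennings}
Jennings, A., Laraki, R., Puppe, C., Varloot, E.: New characterizations of strategy-proofness under single-peakedness. arXiv:2102.11686 (2021)

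\bibitem{lu}
Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof mechanisms for two-facility games. In: ACM EC, pp. 315--324 (2010)

\bibitem{moulin80}
Moulin, H.: On strategy-proofness and single peakedness. Public Choice \textbf{35}(4), 437--455 (1980)

\bibitem{moulin84}
Moulin, H.: Generalized Condorcet-winners for single peaked and single-plateau preferences. Social Choice and Welfare \textbf{1}, 127--147 (1984)

\bibitem{pt}
Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Transactions on Economics and Computation \textbf{1}(4), 1--26 (2013)

\bibitem{qin26}
Qin, G., Wang, C., Lin, J., Fang, Q., Liu, W.: Mechanism design for locating a bridge between regions with prelocated facilities. arXiv:2607.04309 (2026)

\bibitem{qin24}
Qin, Z., Chan, H., Wang, C., Zhang, Y.: Mechanism design for building optimal bridges between regions. In: TAMC, pp. 332--343 (2024)

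\bibitem{sv}
Serafino, P., Ventre, C.: Heterogeneous facility location without money. Theoretical Computer Science \textbf{636}, 27--46 (2016)

\end{thebibliography}

\clearpage
\appendix
\section{Appendix}

Throughout, $r^+=\max\{r,0\}$.

\subsection*{Proof of Lemma~\ref{lem:shape}.}
\begin{proof}
(i) The crossing distance is convex, $2$-Lipschitz and minimized at $0$. The function $g(\ell,\cdot)$ is convex, nondecreasing and $1$-Lipschitz. Hence $c$ has the same three properties as the crossing distance. By convexity, $c$ is constant on $[0,a]$ and, if $a<1$, strictly increasing on $[a,\infty)$.

(ii) If $x>t$, the crossing distance is constant on $[0,x]$, so $a>t$. If $x\le t$, then for $s\ge t$,
\[
c(s)=g(1-x,2s-x)=(1-x)\,g\Bigl(1,\frac{2s-x}{1-x}\Bigr).
\]
The convex function $g(1,\cdot)$ is constant up to $\kappa(g)$, and beyond $\kappa(g)$ it is strictly increasing with slope at least $\lambda$. Since $a\le t$ exactly when $c$ is strictly increasing on $[t,\infty)$, the claims follow.

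(iii) Apply (ii) with $t=a$, and recall that $g\ge\min\{\ell,d\}$. If $u\le1/2$, then $c(u)\ge2u-x\ge2(u-a)$. Now let $u\ge1/2$ and $v=\max\{a,1/2\}$. Then $c(v)\ge1-x\ge1-a$, so
\[
c(u)\ge1-a+2\lambda(u-v).
\]
If $v=a$, the right side is at least $(1+2\lambda)(u-a)$. If $v=1/2$, it exceeds $(1+\lambda)(u-a)$ by $(1-\lambda)(1-u)+\lambda a\ge0$.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sp}.}
\begin{proof}
Suppose a coalition moves the output from $s$ to $s'$ and all of its members strictly gain. If $s'<s$, then all members are on $L_1$ and have true breakpoints below $s$. Choose $t\in(s',s)$ above all these breakpoints. Every member is already counted in $\alpha(t)$, so the deviation cannot increase $\alpha(t)$, and it leaves $\beta(t)$ unchanged. Thus $t$ remains rejected, contradicting $t>s'$.

If $s'>s$, then all members are on $L_2$ and have true breakpoints above $s$. Choose $t\in(s,s')$ below all these breakpoints. The deviation cannot increase $\beta(t)$ and leaves $\alpha(t)$ unchanged. Thus $t$ remains accepted, contradicting $t<s'$.
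\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:group}.}
\begin{proof}
Change the reports in $M$ from $c$ to $c'$ one at a time. No step lowers the (expected) value of $c$ at the output, since otherwise an agent of true type $c$ would gain by taking that step. The same argument applies to $N$.

For the last claim, let $e_0$ be the local type at $0$ on $L_2$, whose cost is always zero. The instance $(o,e_0)$ has optimal value zero, attained only at $s=0$. A finite ratio forces $F(o,e_0)=0$. Hence $\bar o(F(o,\bar o))\le\bar o(0)$, which gives $F(o,\bar o)\ge0$. By reflection, $F(o,\bar o)\le1$.
\qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:quota}.}
\begin{proof}
Fix $u\in(t,1]$ and put $D=D_\rho(t,u)^+$. Consider any type $e=(y,g)$ on $L_2$. Its crossing distance satisfies $d(t)-d(u)\le2(u-t)$ and $d(u)\ge1-u$. Hence $d(t)\le\rho d(u)+D$. By monotonicity and sublinearity,
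\[
e(t)\le g\bigl(\rho\ell,\rho d(u)+D\bigr)\le\rho e(u)+g(0,D)\le\rho e(u)+D.
\]
So each agent counted in $\beta(t)$ contributes at least $-D$ to $\rho\SC(u)-\SC(t)$. By~\eqref{eq:R}, each agent counted in $\alpha(t)$ contributes at least $D/R_\rho(t)$. Every other agent has her minimum cost at $t$ and contributes at least $0$. Therefore
\[
\rho\SC(u)-\SC(t)\ge D\bigl(\alpha(t)/R_\rho(t)-\beta(t)\bigr)\ge0.
\]
The second statement follows by the same argument after reflection. The agents counted in $\beta(t)$ then have breakpoints $1-b_j\le1-t$, and the uncounted agents still have their minimum costs.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:scub}.}
\begin{proof}
Inequality~\eqref{eq:cond} gives $\theta(t)R_\rho(1-t)\le1$. Since $R_\rho$ is positive, $\theta$ and $R_\rho$ are finite. As $\theta$ is nonincreasing, Mechanism~1 is a monotone rule, and Lemma~\ref{lem:sp} gives strategyproofness.

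Let $s$ be the output and let $u\in[0,1]$ be optimal. If $u>s$, every $t\in(s,u)$ is accepted, so $\alpha(t)\ge R_\rho(t)\beta(t)$. If $u<s$, every $t\in(u,s)$ is rejected, so
\[
R_\rho(1-t)\alpha(t)\le R_\rho(1-t)\theta(t)\beta(t)\le\beta(t).
\]
In both cases Lemma~\ref{lem:quota} gives $\SC(t)\le\rho\SC(u)$. Letting $t\to s$ proves the ratio.

Finally, if $a(c)\le t<u$, then Lemma~\ref{lem:shape}(iii) gives
\[
3c(u)-c(t)\ge2c(u)\ge2(u-t)\ge D_3(t,u).
\]
Hence $R_3\le1$, and $\rho=3$ satisfies~\eqref{eq:cond}.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sclb}.}
\begin{proof}
Let $t+t'\ge1$ and $R_\rho(t)R_\rho(t')>1$. Choose positive integers $m,n$ with
\[
m/n<R_\rho(t)\qquad\text{and}\qquad n/m<R_\rho(t').
\]
Suppose that a deterministic strategyproof $\rho$-approximation exists. By Lemma~\ref{lem:group}, $z=F(o,\bar o)$ lies in $[0,1]$. We have $z\le t$ or $1-z\le t'$. Reflection exchanges these cases, so assume $z\le t$.

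By~\eqref{eq:R}, there are $u\in(t,1]$ and a type $c$ with $a(c)\le t$ such that
\[
m\bigl(\rho c(u)-c(t)\bigr)<nD_\rho(t,u).
\]
Let $e$ be the crossing type at $u$ on $L_2$. Then $e(u)=1-u$ and $e(t)=1-u+2(u-t)$, so $e(t)-\rho e(u)=D_\rho(t,u)$. Thus the instance $(c,e)$ satisfies
\begin{equation}\label{eq:bad}
\SC(t)>\rho\SC(u).
\end{equation}

We now locate $s=F(c,e)$. By Lemma~\ref{lem:group}, $c(F(c,\bar o))\le c(z)\le c(t)$. Since $c$ is strictly increasing on $[t,\infty)$, we get $F(c,\bar o)\le t$. Applying Lemma~\ref{lem:group} to $\bar o$ gives $|1-s|\ge|1-F(c,\bar o)|\ge1-t$. Two cases remain.

\textbf{Case 1.} $s\le t$. The social cost is convex and $\SC(t)>\SC(u)$ with $t<u$. Hence $\SC(s)\ge\SC(t)$.

\textbf{Case 2.} $s\ge2-t$. Then $c(s)\ge c(t)$, and
\[
e(s)=1-u+2(s-1)\ge1-u+2(1-t)\ge e(t).
\]
Again $\SC(s)\ge\SC(t)$.

In both cases~\eqref{eq:bad} contradicts the approximation guarantee.

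It remains to see that a least $\rho$ exists. Inequality~\eqref{eq:cond} says that certain products of positive parts of quotients from~\eqref{eq:R} are all at most $1$. Each product is continuous in $\rho\ge1$. The set of $\rho$ satisfying~\eqref{eq:cond} is therefore closed, and it contains $3$. Theorem~\ref{thm:scub} applies to its least element.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rigid}.}
\begin{proof}
If $\lambda=1$, then $c(u)-c(t)=2(u-t)$ whenever $a(c)\le t<u\le1$. Hence $R_1\equiv1$, and Theorem~\ref{thm:scub} gives (a). Clearly (a) implies (b).

Suppose $\lambda<1$. By the definition of $\lambda$ and continuity, there are $g\in\G$ and $\kappa(g)<k<k'$ with $g(1,k')-g(1,k)<k'-k$. By convexity, $k'$ may be taken arbitrarily close to $k$. Let $t=k/(1+k)$, and let $c$ be the type $(t,g)$ on $L_1$. Lemma~\ref{lem:shape}(ii) gives $a(c)\le t$. Define $u$ by $(2u-t)/(1-t)=k'$, with $k'$ so close to $k$ that $u<1$. Then $c(u)-c(t)<2(u-t)$, so we can choose $m>n\ge1$ with
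\[
m\bigl(c(u)-c(t)\bigr)<2n(u-t).
\]
An optimal randomized mechanism outputs a minimizer almost surely. On the instance $(o,\bar o)$ the only minimizer is $0$, because $m>n$. On the instance $(c,\bar o)$ we have $\SC(u)<\SC(t)$, so by convexity all minimizers exceed $t$. Therefore
\[
\E\,c(F(c,\bar o))>c(0)=\E\,c(F(o,\bar o)),
\]
contrary to Lemma~\ref{lem:group}. Thus (b) implies (c).

The maximum and the sum both give $\lambda=1$. Conversely, let $g$ be symmetric, let $\lambda=1$, and write $\kappa=\kappa(g)$. By symmetry, $g$ is $1$-Lipschitz in both arguments. If $\kappa=\infty$, then $g(\ell,d)=g(1,0)\ell$, and symmetry forces $g=0$, contrary to $g(1,1)\ge1$. So $\kappa$ is finite. The slope of $g(1,\cdot)$ beyond $\kappa$ is exactly $1$, and hence
\[
g(\ell,d)=g(1,0)\ell+(d-\kappa\ell)^+,\qquad g(1,0)=g(0,1)=1.
\]
If $\kappa=0$, this is the sum. If $\kappa>0$, the points of the open quadrant where $g$ is not differentiable form the ray $d=\kappa\ell$. Symmetry forces $\kappa=1$, and $g$ is the maximum.
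\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:p}.}
\begin{proof}
Let $\rho=1+\varepsilon$ with $0<\varepsilon<1/2$. For finite $p$, the $p$-norm has threshold $0$. Hence the types in~\eqref{eq:R} are the crossing types and the $p$-norm types located at $x\le t$. For $s\ge t$, a crossing type pays $2s-x$. A $p$-norm type $c$ satisfies
\begin{equation}\label{eq:sandwich}
\tilde c(s)\le c(s)\le2^{1/p}\tilde c(s),\qquad\text{where }\tilde c(s)=\max\{1,2s\}-x.
\end{equation}
Define
\begin{gather*}
P(t)=\frac{2(1-t)}{\varepsilon(2-t)+2(1-t)},\\
Q(t)=\frac{1-2t-\varepsilon/2}{\varepsilon(1-t)},\qquad
S(t)=\frac{2(1-t)}{1+\varepsilon(2-t)}.
\end{gather*}
For $x=t$, the quotient in~\eqref{eq:R} equals $P(t)$ for the crossing type at $u=1$. For $x=t<1/2$, the quotient formed with $\tilde c$ equals $Q(t)$ at $u=1/2$ and $S(t)$ at $u=1$. The function $P$ is decreasing and less than $1$. Clearing denominators shows that
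\begin{equation}\label{eq:quad}
Q(t)P(1-t)\le1\iff(4-2\varepsilon-\varepsilon^2)t^2-(2-3\varepsilon)t+\varepsilon^2\ge0.
\end{equation}
This quadratic has a positive leading coefficient and is minimized at a point $t_0\in(0,1/2)$. Its discriminant is $(\varepsilon+2)(4\varepsilon^3-7\varepsilon+2)$. The cubic factor is decreasing on $[0,1/2]$ and vanishes at $\eta>0.3$.

We first prove the lower bound. If $\varepsilon<\eta$, the discriminant is positive, so $Q(t_0)P(1-t_0)>1$. We have $R_\rho(1-t_0)\ge P(1-t_0)$, and~\eqref{eq:sandwich} gives $\liminf_{p\to\infty}R_\rho(t_0)\ge Q(t_0)$. So~\eqref{eq:cond} fails for all large $p$, and Theorem~\ref{thm:sclb} gives $\rho_{\SC}(\G_p)>1+\varepsilon$.

For the upper bound, take $\varepsilon=\eta$ and $\rho'=2^{1/p}\rho$. Then $D_{\rho'}\le D_\rho$, and for a $p$-norm type~\eqref{eq:sandwich} gives
\[
\rho'c(u)-c(t)\ge\rho\tilde c(u)-\tilde c(t)>0.
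\]
So $R_{\rho'}(t)$ is at most the supremum of the quotients with parameter $\rho$ formed with $2s-x$ and with $\tilde c$, over $x\le t<u\le1$. The denominators are smallest at $x=t$. For $x=t$, each quotient is negative at $u=t$. It is also linear-fractional in $u$, hence monotone, on each of $[t,1]\cap[0,1/2]$ and $[t,1]\cap[1/2,1]$; for the crossing type this holds on all of $[t,1]$. Consequently,
\[
R_{\rho'}(t)\le
\begin{cases}
P(t), & t\ge1/2,\\
\max\{P(t),Q(t),S(t)\}, & t<1/2.
\end{cases}
\]

Let $t\le t'$ and $t+t'\ge1$, so that $t'\ge1/2$. If $t\ge1/2$, both factors in~\eqref{eq:cond} are below $1$. If $t<1/2$, then $R_{\rho'}(t')\le P(1-t)$, and three products must be checked. First, $P(t)P(1-t)<1$. Second, $Q(t)P(1-t)\le1$ by~\eqref{eq:quad}, since the discriminant is zero. Third, $S(t)P(1-t)\le1$, because for $t<1/2$,
\[
\bigl(1+\eta(2-t)\bigr)\bigl(\eta(1+t)+2t\bigr)\ge1.45\,(0.3+2.3t)\ge4t\ge4t(1-t).
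\]
Thus $\rho'$ satisfies~\eqref{eq:cond}, and $\rho_{\SC}(\G_p)\le2^{1/p}(1+\eta)$ by Theorem~\ref{thm:scub}.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:frac}.}
\begin{proof}
Write $\rho=1+\varepsilon$ and $D=D_\rho(t,u)$. A type has $a(c)\le t$ exactly when its weight $w$ is positive and $x\le t$. It then pays $c(s)=1-x+w(2s-1)$ for $s\ge t$, and
\begin{equation}\label{eq:surplus}
\rho c(u)-c(t)=\varepsilon(1-x)+w(D+\varepsilon u).
\end{equation}

For the lower bound, take $t=t'=x=1/2$ and $u=1$, so that $D=1$. Inequality~\eqref{eq:cond} requires $\varepsilon/2+w(1+\varepsilon)\ge1$ for every positive weight $w$. Letting $w\to\lambda$ gives $\rho\ge3/(1+2\lambda)$.

For the upper bound, let $\rho=3/(1+2\lambda)$, so that $\lambda+\varepsilon/2+\varepsilon\lambda=1$. Only quotients with $D>0$ matter in~\eqref{eq:R}. We have $D\le2(u-t)\le2u(1-t)\le2(1-t)$. Hence~\eqref{eq:surplus} gives
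\[
\frac{\rho c(u)-c(t)}{D}\ge\lambda+\frac{\varepsilon(1-t)}{D}+\frac{\varepsilon\lambda u}{D}
\ge\lambda+\frac\varepsilon2+\frac{\varepsilon\lambda}{2(1-t)}.
\]
The right side is thus a lower bound on $1/R_\rho(t)$. If $t+t'\ge1$, then $(1-t)(1-t')\le1/4$. By the Cauchy--Schwarz inequality,
\[
\frac1{R_\rho(t)R_\rho(t')}\ge\left(\lambda+\frac\varepsilon2+\frac{\varepsilon\lambda}{2\sqrt{(1-t)(1-t')}}\right)^{2}\ge1.
\]
Theorems~\ref{thm:scub} and~\ref{thm:sclb} complete the proof.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:scrand}.}
\begin{proof}
The function $\varphi$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$. So each value of $\xi$ gives a monotone rule, and Lemma~\ref{lem:sp} gives universal strategyproofness.

We claim that for all $\alpha,\beta\ge0$,
\begin{equation}\label{eq:phi}
2\varphi(\alpha,\beta)(\beta-\lambda\alpha)\le(1-\lambda)\alpha.
\end{equation}
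This is an equality if $\alpha\le\beta$, and it is trivial if $\beta\le\lambda\alpha$. For $\lambda\alpha<\beta<\alpha$, it reads
\[
\frac{(1-\lambda)\alpha}{\beta-\lambda\alpha}+\frac{(1-\lambda)\beta}{\alpha-\lambda\beta}\ge2.
\]
The two terms are positive. Their product is at least $1$, since
\[
(\beta-\lambda\alpha)(\alpha-\lambda\beta)=(1-\lambda)^2\alpha\beta-\lambda(\alpha-\beta)^2.
\]
Their sum is therefore at least $2$, which proves~\eqref{eq:phi}.

Let $s$ be the output and let $u\in[0,1]$ be optimal. If $t\in(0,1)$ is not a breakpoint, then $\Pr[s\le t]=\varphi(\alpha(t),\beta(t))$ and $\Pr[s>t]=\varphi(\beta(t),\alpha(t))$. By Lemma~\ref{lem:shape}, the social cost is Lipschitz, and for almost every $t$,
\[
-\SC'(t)\le2\bigl(\beta(t)-\lambda\alpha(t)\bigr),\qquad
\SC'(t)\le2\bigl(\alpha(t)-\lambda\beta(t)\bigr).
\]
Using~\eqref{eq:phi} and then Lemma~\ref{lem:shape}(iii), we obtain
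\begin{align*}
\E\SC(s)-\SC(u)
&=-\int_0^u\SC'(t)\Pr[s\le t]\,dt+\int_u^1\SC'(t)\Pr[s>t]\,dt\\
&\le(1-\lambda)\left(\int_0^u\alpha(t)\,dt+\int_u^1\beta(t)\,dt\right)\\
&=(1-\lambda)\Bigl(\sum_{i\in M}(u-a_i)^++\sum_{j\in N}(b_j-u)^+\Bigr)\\
&\le\frac{1-\lambda}{1+\lambda}\SC(u).
\end{align*}
This gives the ratio $2/(1+\lambda)$.

For the lower bound, fix a positive weight $w$ of the domain. Place one agent at $0$ on $L_1$ and one at $1$ on $L_2$, both with weight $w$. Their costs are $1-w+2w|s|$ and $1-w+2w|1-s|$. Since $|s|+|1-s|\ge1$, we may assume by reflection that the output satisfies $\E|1-s|\ge1/2$.

Now change the weight of the agent on $L_2$ to $1$, and let $s'$ be the new output. An agent of weight $w$ must not gain from this report, so $\E|1-s'|\ge1/2$. In the new instance,
\[
\SC(s')=1-w+2w|s'|+2|1-s'|\ge1+w+2(1-w)|1-s'|.
\]
Hence $\E\SC(s')\ge2$, while $\SC(1)=1+w$. Let $w\to\lambda$. No location was changed in this argument.
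\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mclb}.}
\begin{proof}
Let $m=n=1$, and consider a deterministic strategyproof $\rho$-approximation. By Lemma~\ref{lem:group} and reflection, we may assume that $z=F(o,\bar o)\in[0,1/2]$.

Fix $g\in\G$ with $\kappa(g)<\infty$. Put $k=\max\{1,\kappa(g)\}$ and $t=k/(1+k)$, so that $z\le t<1$. Let $c$ be the type $(t,g)$ on $L_1$. By Lemma~\ref{lem:shape}(ii), $a(c)\le t$, and
\[
h:=c(1)=g(1-t,2-t)=(1-t)\,g(1,2+k).
\]
It suffices to prove
\begin{equation}\label{eq:goal}
(\rho-1)h\ge2(1-t),
\end{equation}
because this says $\rho\ge1+2/g(1,2+k)$, and $g$ was arbitrary.

For $y\ge1$, let $e_y$ be the crossing type at $y$ on $L_2$. Its cost is
\[
e_y(s)=y-1+2\dist(s,[1,y]).
\]
Let $O=\{F(o,e):e\text{ a type on }L_2\}$. By strategyproofness, $F(o,e)$ minimizes $e$ over $O$. Taking $e=\bar o$ shows that $z\in O$ and $O\cap(z,2-z)=\emptyset$. Since $e_y$ is strictly decreasing on $(-\infty,1]$, each $F(o,e_y)$ either equals $z$ or is at least $2-z$. Put $Y=1+h$.

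\textbf{Case 1.} $F(o,e_Y)=z$. Let $s=F(c,e_Y)$. Strategyproofness gives $c(s)\le c(z)\le c(t)$, so $s\le t$. On the instance $(c,e_Y)$ we therefore have
\[
\MC(s)\ge e_Y(s)\ge h+2(1-t),\qquad\MC(1)=h.
\]
This proves~\eqref{eq:goal}.

\textbf{Case 2.} $F(o,e_Y)\ge2-z$. Define
\[
\sigma=\inf\bigl(O\cap[2-z,\infty)\bigr),\qquad y^*=\sigma-(1-z)\ge1.
\]
From $e_Y(F(o,e_Y))\le e_Y(z)$ we get $\sigma\le F(o,e_Y)\le Y+1-z$. Hence $y^*\le Y$.

Take any $y\in(y^*,\sigma)$. Since $\sigma-y<1-z$, the type $e_y$ strictly prefers some point of $O\cap[\sigma,\infty)$ to $z$. Thus $F(o,e_y)\ge\sigma$. Let $c_0$ be the local type at $1$ on $L_1$, whose cost is always zero, and let $s=F(c_0,e_y)$. The type $o$ must not gain by reporting $c_0$, so $|s|\ge\sigma$. It follows that $\dist(s,[1,y])\ge\sigma-y$. The optimal value of the instance $(c_0,e_y)$ is $y-1$, and so
\[
(\rho-1)(y-1)\ge2(\sigma-y).
\]
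Letting $y$ decrease to $y^*$ gives
\[
(\rho-1)h\ge(\rho-1)(y^*-1)\ge2(1-z)\ge2(1-t),
\]
which is~\eqref{eq:goal}.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mcub}.}
\begin{proof}
For a fixed $\zeta\in[0,1]$, the point $\min\{b,\max\{a,\zeta\}\}$ is the output of the monotone rule with the condition ``$\beta=0$, or both $\alpha\ge1$ and $t\ge\zeta$''. Lemma~\ref{lem:sp} gives strategyproofness.

If $b\le a$, the output is $b$ and every agent has her minimum cost. Let $a<b$, so that the output is $s=\med\{a,1/2,b\}$. Moving the bridge from $[0,a)$ to $a$, or from $(b,1]$ to $b$, raises no cost. So there is an optimal position $u\in[a,b]$. If $u=s$ we are done. By reflection, assume $\delta=u-s>0$. Then $s<b$, so $s=\max\{a,1/2\}<1$.

Let $c=(x,g)$ be the type of an agent with breakpoint $a$. Lemma~\ref{lem:shape}(ii) gives $x\le s$ and
\[
\kappa(g)\le\frac{2s-x}{1-x}=1+\frac{2s-1}{1-x}\le\frac{s}{1-s}.
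\]
As $s\ge1/2$, the number $k=\max\{1,\kappa(g)\}$ satisfies $s\ge k(1-s)\ge k\delta$. Hence $1-x\ge\delta$ and $2u-x\ge2\delta+s\ge(2+k)\delta$. Therefore
\[
\MC(u)\ge g(1-x,2u-x)\ge\delta\,g(1,2+k)\ge\delta\mu.
\]
Since $\MC$ is $2$-Lipschitz, $\MC(s)\le\MC(u)+2\delta\le(1+2/\mu)\MC(u)$.
\qed
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:mcrand}.}
\begin{proof}
As in the proof of Theorem~\ref{thm:mcub}, each value of $\zeta$ gives a strategyproof rule, and we may assume that $a<b$ and that $u\in[a,b]$ is optimal. The output is $s=\med\{a,\zeta,b\}$. By reflection, assume $u\ge1/2$. The three possible outputs are then $a$, $v=\max\{a,1/2\}$ and $b$, where $v\le u$. Since $\MC$ is $2$-Lipschitz,
\[
\E\MC(s)-\MC(u)\le2\,\E|s-u|=\frac{b-a+2\lambda(u-v)}{1+\lambda}\le\frac{\MC(u)}{1+\lambda}.
\]
The last step applies Lemma~\ref{lem:shape}(iii) to an agent with breakpoint $a$.

For the lower bounds, let the domain contain $(1-w)\ell+wd$ with $0<w\le1$. Start from the first instance in the lower bound of Theorem~\ref{thm:scrand}, and assume again that $\E|1-s|\ge1/2$. Replace the agent on $L_2$ by the crossing type at $2+w$, and let $s'$ be the new output. The original agent must not gain from this report, so $\E|1-s'|\ge1/2$. In the new instance $\MC(1)=1+w$.

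If $s'\le1$, the agent on $L_2$ pays $1+w+2|1-s'|$. A mechanism with outputs in $[0,1]$ therefore has ratio at least $1+1/(1+w)$. On a fractional domain, let $w\to\lambda$.

Finally, $w=1$ is available in every domain. For this weight and $s'>1$, the agent on $L_1$ pays $2s'=2+2|1-s'|$. Thus $\MC(s')\ge2+2|1-s'|$ for all real $s'$, and the ratio is at least $3/2$ without any restriction on outputs.
\qed
\end{proof}

\end{document}
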